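\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\relint}{relint}
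\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sh}{Sh}

\begin{document}

\begin{flushleft}
{\Large\textbf{Output-Sensitive Computation of the Linear Regions\\ of Tropical Rational Maps}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We show that the linear regions of a vector of rational signomials can be computed in time quasi-polynomial in the length of the input and the number of regions, in arbitrary input and output dimension.
The exact algorithm of Lezeau, Walker, Cao, Bhatia and Monod lists the cells of a polyhedral subdivision and then glues them, so it can take exponential time when there are few regions. Our algorithm never lists these cells. On an input of $L$ bits with $A$ distinct affine pieces, it runs in deterministic time $\exp(O(\log^2(2A)\log^3L))$ and returns each region as a signed sum of polyhedra. No convexity or genericity is assumed.
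The analysis also gives a dimension-free geometric bound: a map with $M$ monomials and $A$ affine pieces has at most $A^{O(\log^2M)}$ linear regions.
We prove that signs are needed, since a description by unions of polyhedra can be exponentially long even when there are only polynomially many regions. The results apply to one-hidden-layer neural networks with arbitrary tropical activations and generic output weights.

\section{Introduction}

A neural network with piecewise linear activations is a tropical rational map \citep{zhang}: each output coordinate is a difference of two maxima of affine functions, called a \emph{rational signomial}. The maximal connected domains on which such a map is affine are its \emph{linear regions}. They depend only on the function, and their number is a standard measure of expressivity.

\citet[Section 3.1]{lezeau} give an exact algorithm for the linear regions of a vector of rational signomials $\vf=\vp\oslash\vq$ and prove its correctness. The algorithm overlays the subdivisions of $\vp$ and $\vq$, and merges neighboring cells that carry the same affine map. Its cost is therefore governed by the overlay, which can be far larger than the answer. If $p_i=q_i=\max(0,x_i)$ for $i=1,\dots,n$, it visits $2^n$ cells to find one region. The gap cannot always be removed by simplifying the expression, as we will see in Section~\ref{sec:examples}.

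In this work, we remove the dependence on the overlay. The obstacle is that linear regions are non-convex and that many of them may carry the same affine map. We must therefore decide whether two points are connected inside a union of exponentially many cells, without walking through the cells.

\paragraph{Contributions.}
Let $\vf=\vp\oslash\vq$ have $M$ monomials in total, bit length $L$, and $R$ linear regions, which carry $A\le R$ distinct affine maps.
\begin{itemize}
\item \textbf{Algorithmic:} We compute all linear regions of $\vf$ in deterministic time
\[
\exp\big(O(\log^2(2A)\,\log^3L)\big)\ \le\ (L+R)^{O(\log^4(L+R))}
\]
(Theorem~\ref{thm:main}). The implied constants are absolute. Each region is returned with its affine map, an interior point, and a formula for its indicator function as a linear combination of indicator functions of polyhedra. We know of no earlier algorithm for this problem with a quasi-polynomial bound in $L+R$, even for computing only the number $R$.
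\item \textbf{Geometric:} We prove that $R\le A^{O(\log^2M)}$ in every dimension (Theorem~\ref{thm:count}). We also construct maps with $m^2+1$ regions, one of which is not a union of fewer than $2^{m/2-1}$ convex sets (Proposition~\ref{prop:unions}). Thus no algorithm that outputs unions of polyhedra can achieve our running time.
\end{itemize}

After discussing related work, we fix terminology in Section~\ref{sec:background}. Section~\ref{sec:main} contains the algorithms and their analysis. Section~\ref{sec:examples} gives examples that explain the output format and the class of inputs, and Section~\ref{sec:discussion} concludes.

\paragraph{Related Work.}
Output-sensitive algorithms are available in the convex case. When $\vq=0$, listing the regions amounts to listing vertices of a Minkowski sum, which \citet{fukuda} does in time polynomial in the input and output; \citet{charisopoulos} apply this to network layers. \citet{jensen} reconstruct the regions cut out by a tropical hypersurface, again using their convexity. For general networks, exact methods enumerate activation regions or tropical cells \citep{serra,piwek,gaines}, and maximal regions are obtained by merging these afterwards \citep{wang,lezeau}.

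\citet{stargalla} compare six definitions of linear region and study their complexity. They show that counting is $\#\mathsf P$-hard for one hidden ReLU layer, and that deciding whether there is more than one region is $\mathsf{NP}$-hard for two hidden layers. On the geometric side, \citet{zanotti} proves $R=O(A^{n+1})$ for continuous piecewise affine functions on $\RR^n$, and shows that this is nearly sharp for fixed $n$. Our bound replaces the dimension in the exponent by the squared logarithm of the number of monomials.

Several ingredients of our proof have precedents. Signed decompositions are a classical tool in polyhedral computation \citep{lawrence}. Our two recursions follow the pattern of \citet{fredman}, in which one branch shrinks by a constant factor while the other shrinks only slightly. Lemma~\ref{lem:key} is an analogue, for bounded pieces of hyperplanes, of deletion and restriction for arrangements \citep{zaslavsky}. Lemma~\ref{lem:ie} uses a standard interpolation bound on the Boolean cube \citep[see][]{moran}, and is close in spirit to the short inclusion--exclusion formulas of \citet{goaoc}.

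\section{Background}\label{sec:background}

This section introduces the objects that our algorithms manipulate. All logarithms are to base $2$. We write $\vec\ell$ for the linear part of an affine form $\ell$, and $\vec F$ for the direction space of an affine subspace $F$. A statement about a point $x+\eps v$ is meant to hold for all sufficiently small $\eps>0$.

\subsection{Linear Regions of Rational Signomials}

A \emph{signomial} is a function $x\mapsto\max_j(c_j+\langle a_j,x\rangle)$ on $\RR^n$, with finitely many distinct exponents $a_j\in\RR^n$. The affine terms are its \emph{monomials}. Tropical addition $\oplus$ is the maximum and tropical division $\oslash$ is subtraction. Throughout,
\[
\vf=\vp\oslash\vq=(f_1,\dots,f_m),\qquad f_i=p_i-q_i,
\]
where the signomials $p_i,q_i$ have $M$ monomials in total. In statements about running time, the data are rational and all monomials are written out in full, using $L$ bits. In particular, $n,m,M\le L$.

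\begin{definition}[\citealp{lezeau}]
Consider the closures of nonempty connected open sets on which $\vf$ is affine. Those that are maximal under inclusion are the \emph{linear regions} of $\vf$.
\end{definition}

An affine map that represents $\vf$ on some linear region is an \emph{affine piece}. We write $R$ for the number of linear regions and $A$ for the number of distinct affine pieces.

\subsection{Signed Decompositions and Jumps}

Let $F$ be an affine subspace. An \emph{open polyhedron} in $F$ is a subset defined by finitely many strict affine inequalities. \emph{Almost everywhere} (a.e.) on $F$ means outside finitely many proper affine subspaces; if $F$ is a point, it means everywhere. A \emph{step function} is a linear combination of indicator functions of open polyhedra, considered up to equality a.e.

\begin{definition}
A \emph{signed decomposition} of a linear region $U$ is an identity $\one_U=\sum_Pc_P\one_P$, valid a.e., with finitely many open polyhedra $P\subseteq\RR^n$ and rational coefficients $c_P$.
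\end{definition}

Such an identity determines $U$ exactly. Indeed, $U$ is the closure of the set of points, off the hyperplanes that define the $P$, at which the sum is $1$. A union of non-overlapping polyhedra is the special case in which all coefficients are $1$.

The \emph{jump} of a step function across an oriented hyperplane $G$ of $F$ is the difference of its two one-sided limits. It is a step function on $G$. We use two elementary facts.
\begin{enumerate}
\item[(J1)] Let $P$ be a nonempty open polyhedron, described without repeated half-spaces. If one of its inequalities has boundary $G$, the jump of $\one_P$ across $G$ is $\pm\one_{P_G}$, where $P_G\subseteq G$ is defined by the other inequalities. Otherwise the jump is zero.
\item[(J2)] If all jumps of a step function vanish a.e.\ inside a connected open set $O\subseteq F$, then the function is constant a.e.\ on $O$.
\end{enumerate}
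For (J2), join two points in general position by a polygonal path in $O$ that crosses the relevant hyperplanes one at a time.

\subsection{Walls and Linear Regions}

Let $\cH$ be the set of hyperplanes on which two monomials of the same $p_i$, or of the same $q_i$, agree. Then $|\cH|\le M^2$. For each $H\in\cH$ we fix an affine form $h$ with zero set $H$. The components of the complement of $\bigcup\cH$ are the \emph{chambers}.

For a single coordinate $i$, choose a monomial of $p_i$ and a monomial of $q_i$, and consider the polyhedron on which both attain their maxima. The full-dimensional polyhedra of this form are the \emph{cells of $f_i$}. They cover $\RR^n$ and meet face to face. We only ever list the cells of one coordinate at a time.

\begin{definition}
A \emph{wall of $f_i$} is a common facet of two cells of $f_i$ on which $f_i$ is given by different affine functions. Walls of different coordinates are regarded as distinct, even if they are equal as sets. We write $N$ for the total number of walls.
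\end{definition}

If $p_i$ and $q_i$ have $s_i$ and $t_i$ monomials, then $N\le\sum_is_it_i(s_i+t_i)\le M^3$. The walls can be listed in polynomial time by linear programming. A wall $W$ spans a hyperplane $H_W\in\cH$. Inside $H_W$ it is defined by \emph{side inequalities} $\ell\ge0$, whose boundaries belong to $\cH\setminus\{H_W\}$. Making these inequalities strict defines $\relint W$.

\begin{lemma}\label{lem:walls}
\begin{enumerate}[(a)]
\item Near a point in the relative interior of a wall $W$ of $f_i$, the function $f_i$ is given by two different affine functions on the two sides of $H_W$. No other wall of $f_i$ contains the point.
\item Suppose $z$ lies on exactly one hyperplane $H\in\cH$. Then $f_i$ has different affine functions on the two chambers next to $z$ if and only if $z$ lies in a wall $W$ of $f_i$. In that case $H_W=H$ and $z\in\relint W$.
\item The linear regions are the closures of the components of the complement of the union of all walls.
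\end{enumerate}
\end{lemma}

\begin{proof}
A point in the relative interior of a common facet of two cells has a neighborhood covered by these two cells, which gives (a). In (b), a wall containing $z$ must span $H$, and none of its side inequalities is tight at $z$. So (a) applies. Conversely, if the affine functions differ, then the two chambers lie in two cells whose common facet is a wall containing $z$.

For (c), apply (b) and (J2) to the coefficients of the local affine map of $\vf$. This shows that $\vf$ is affine on each component. An open set that meets a wall also meets its relative interior, so by (a) every connected open set on which $\vf$ is affine lies in one component. Finally, the closures of two disjoint nonempty open sets cannot be nested.
\end{proof}

If $N=0$, then $\vf$ is affine and all our results are immediate. From now on we assume $N\ge1$, so that $A\ge2$. Let $\cV$ be the real vector space of step functions spanned by the indicator functions of the linear regions. Each $g\in\cV$ has a well-defined value on each chamber, and $\dim\cV=R$.

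\section{Computing Linear Regions Without the Overlay}\label{sec:main}

We compute the space $\cV$ in two stages. The first finds a short list of chambers that includes one in every region, and a short list of polyhedra whose indicator functions span a space containing $\cV$. The second recovers $\cV$, and with it the regions, by linear algebra.

The first stage rests on the following idea. If $r$ walls cross transversally, then $\vf$ has at least $2^r$ affine pieces. So when $A$ is small, there are few crossing sets of walls. We show that we can always make progress on their number. Either some hyperplane cuts off a part of the domain with at most half of the crossing sets, or each side of each wall sees at most half of them. In the latter case we recurse on the walls and rebuild $g\in\cV$ from its jumps.

\subsection{Slices and Their Traces}

The recursion works on polyhedra that lie infinitesimally close to an intersection of hyperplanes. A \emph{flat} is a nonempty intersection of members of $\cH$; this includes $\RR^n$. A hyperplane \emph{cuts} a flat $F$ if it meets $F$ without containing it. A point of $F$ is \emph{generic} if it lies on no member of $\cH$ that cuts $F$.

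Let $\Lambda(F)$ be the finite set consisting of
\begin{itemize}
\item the forms $h$, where $H\in\cH$ contains $F$;
\item the forms $h'-ch$ that vanish on $F$, where $c\in\RR$ and $H,H'\in\cH$ are distinct and both cut $F$.
\end{itemize}
A vector $u$ is \emph{admissible} for $F$ if $\vec\ell(u)\ne0$ for all $\ell\in\Lambda(F)$.

\begin{definition}
A \emph{slice} is a triple $\tau=(F,u,\Omega)$, where $F$ is a flat, $u$ is admissible for $F$, and $\Omega$ is a nonempty open polyhedron in $F$ defined by hyperplanes of $\cH$. For $g\in\cV$ and generic $x\in\Omega$, the point $x+\eps u$ lies in a chamber, and we set
\[
g_\tau(x)=g(x+\eps u).
\]
\end{definition}

We start from $\tau_0=(\RR^n,0,\RR^n)$. This is a slice because $\Lambda(\RR^n)$ is empty, and $g_{\tau_0}=g$.

Fix a slice $\tau=(F,u,\Omega)$ and a flat $G$ that is a hyperplane of $F$ and meets $\Omega$. Choose $w\in\vec F\setminus\vec G$, and call the side of $G$ to which $w$ points \emph{positive}. Let $H_1,\dots,H_r$ be the members of $\cH$ that cut $F$ in $G$, and define $s_j$ by $\vec h_j(u+s_jw)=0$.

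The numbers $s_j$ are distinct. Indeed, for $j\ne l$ some form $h_l-ch_j$ vanishes on $F$. If $s_j=s_l$, its linear part would vanish at both $w$ and $u+s_jw$, hence at $u$, contrary to admissibility. After renumbering, choose
\begin{equation}\label{eq:directions}
t_0<s_1<t_1<\dots<s_r<t_r,\qquad v_j=u+s_jw,\qquad u_j=u+t_jw,
\end{equation}
so that every $u_j$ is admissible for $G$. To see that this is possible, let $\ell\in\Lambda(G)$. If $\vec\ell(w)\ne0$, then $\ell$ excludes only one value of $t_j$. If $\vec\ell(w)=0$, then $\ell$ vanishes on $F$. Since a hyperplane that cuts $G$ also cuts $F$, we then have $\ell\in\Lambda(F)$, and so $\vec\ell(u_j)=\vec\ell(u)\ne0$. We fix these choices once for each triple $(F,u,G)$.

Now let $W$ be a wall with $H_W=H_j$. Let $\Omega_W$ be the set of points of $\Omega\cap G$ that strictly satisfy all side inequalities of $W$ whose forms do not vanish identically on $G$. We call $W$ \emph{visible} in $\tau$ if $\Omega_W\ne\varnothing$ and each remaining side inequality $\ell\ge0$ has $\vec\ell(v_j)>0$. A wall whose hyperplane does not cut $F$, or misses $\Omega$, is not visible. For a visible wall, the definition gives
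\begin{equation}\label{eq:visible}
y+\eps v\in\relint W\qquad\text{for all } y\in\Omega_W,\ v\in v_j+\vec G.
\end{equation}

A visible wall gives four new slices. The two \emph{halves} $\tau_W^{+}$ and $\tau_W^{-}$ are obtained from $\tau$ by intersecting $\Omega$ with the open positive and negative sides of $G$. The two \emph{traces} are
\[
\partial_W^+\tau=(G,u_j,\Omega_W),\qquad\partial_W^-\tau=(G,u_{j-1},\Omega_W).
\]

We want to express the jumps of $g_\tau$ through traces. Walls of different coordinates may overlap within one hyperplane, so we need an inclusion--exclusion formula. A short one exists because there are few affine pieces. Put
\[
k=\lfloor2\log A\rfloor.
\]

\begin{lemma}\label{lem:ie}
There are numbers $\lambda_I$, indexed by the sets $I\subseteq\{1,\dots,m\}$ with $1\le|I|\le k$, such that all affine pieces $T,T'$ of $\vf$ satisfy
\[
\one[T\ne T']=\sum_I\lambda_I\prod_{i\in I}\one[T_i\ne T'_i].
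\]
\end{lemma}

\begin{proof}
Every function $\phi$ on a nonempty set $Y\subseteq\{0,1\}^m$ agrees with a polynomial of degree at most $\log|Y|$. This is clear if $|Y|=1$. Otherwise, split $Y$ by a non-constant coordinate $b_i$ into $Y_0$ and $Y_1$ with $|Y_1|\le|Y|/2$, and let $e\in\{b_i,1-b_i\}$ be the indicator of $Y_1$. By induction, interpolate $\phi$ on $Y_0$ by $\phi_0$, and $\phi-\phi_0$ on $Y_1$ by $\phi_1$. Then $\phi_0+e\phi_1$ works. It can be made multilinear using $b_i^2=b_i$.

Apply this to the set $Y$ of the at most $A^2$ vectors $(\one[T_i\ne T_i'])_i$, with $\phi(b)=\one[b\ne0]$. The constant term vanishes because $0\in Y$.
\end{proof}

\begin{lemma}\label{lem:jump}
Let $g\in\cV$. On $\Omega\cap G$, the jump of $g_\tau$ across $G$ is a.e.\ a linear combination of the functions
\[
\big(g_{\partial^+_{W_1}\tau}-g_{\partial^-_{W_1}\tau}\big)\cdot\one_{\Omega_{W_1}\cap\dots\cap\Omega_{W_e}},\qquad1\le e\le k,
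\]
where $W_1,\dots,W_e$ are distinct visible walls that lie in one of the hyperplanes $H_j$.
\end{lemma}

\begin{proof}
Let $y\in\Omega\cap G$ be generic in $G$. The hyperplanes of $\cH$ through $y$ are $H_1,\dots,H_r$ and those containing $F$. Comparing signs on these hyperplanes, we see that the limits of $g_\tau$ at $y$ from the negative and positive sides are $g(y+\eps u_0)$ and $g(y+\eps u_r)$. So the jump is $\sum_jJ_j$, where
\[
J_j(y)=g(y+\eps u_j)-g(y+\eps u_{j-1}).
\]
The point $z=y+\eps v_j$ lies on $H_j$ and on no other member of $\cH$. The two chambers next to it contain $y+\eps u_{j-1}$ and $y+\eps u_j$. Let $T,T'$ be the affine pieces on these chambers, and put $b_i(y)=\one[T_i\ne T_i']$.

For a wall $W\subseteq H_j$, we have $z\in\relint W$ exactly when $W$ is visible and $y\in\Omega_W$. Hence Lemma~\ref{lem:walls} gives
\[
b_i(y)=\sum_W\one_{\Omega_W}(y),
\]
where $W$ runs over the visible walls of $f_i$ in $H_j$. If $T=T'$, then $z$ lies in no wall and $J_j(y)=0$. By Lemma~\ref{lem:ie}, it follows that $J_j=\sum_I\lambda_IJ_j\prod_{i\in I}b_i$. Expand the products, and use that $J_j=g_{\partial_W^+\tau}-g_{\partial_W^-\tau}$ on $\Omega_W$.
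\end{proof}

\subsection{Crossing Sets of Walls}

We now define the quantity that measures progress.

\begin{definition}
A set $\sigma$ of walls \emph{crosses} in $\tau=(F,u,\Omega)$ if
\begin{enumerate}[(i)]
\item the linear forms $\vec h_W$, $W\in\sigma$, are linearly independent on $\vec F$, and
\item there are $x\in\Omega$ and $v\in u+\vec F$ with $x+\eps v\in\relint W$ for all $W\in\sigma$.
\end{enumerate}
We call $(x,v)$ a \emph{witness}. Let $\Delta(\tau)$ be the family of sets that cross in $\tau$, and let $\delta(\tau)=|\Delta(\tau)|$.
\end{definition}

The family $\Delta(\tau)$ contains $\varnothing$ and is closed under taking subsets. Since walls are closed, the point $x$ of a witness lies in every wall of $\sigma$. A set that crosses in a half or a trace of $\tau$ also crosses in $\tau$, with the same witness.

\begin{lemma}\label{lem:few}
We have $\delta(\tau_0)\le(N+1)^{\log A}$.
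\end{lemma}

\begin{proof}
Let $\sigma$ cross, and let $z$ lie in the relative interiors of all its walls. By Lemma~\ref{lem:walls}(a), these walls belong to different coordinates of $\vf$. Their normals are independent, so their hyperplanes divide a small ball around $z$ into $2^{|\sigma|}$ open parts. Any two parts lie on opposite sides of some wall of $\sigma$, and the corresponding coordinate of $\vf$ has different affine functions on them. Thus $|\sigma|\le\log A$. There are at most $(N+1)^{\log A}$ such sets.
\end{proof}

The next inequality is the heart of the argument. It says that if the trace on one side of a wall has many crossing sets, then the half on the other side has few.

\begin{lemma}\label{lem:key}
For every wall $W$ that is visible in $\tau$,
\[
\delta(\partial_W^+\tau)+\delta(\tau_W^-)\le\delta(\tau)
\qquad\text{and}\qquad
\delta(\partial_W^-\tau)+\delta(\tau_W^+)\le\delta(\tau).
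\]
\end{lemma}

\begin{proof}
We prove the first inequality; the second is symmetric. We keep the notation of \eqref{eq:directions}, with $H_W=H_j$. Both $\Delta(\partial_W^+\tau)$ and $\Delta(\tau_W^-)$ are subfamilies of $\Delta(\tau)$. No member of the first contains $W$, because $\vec h_W$ vanishes on $\vec G$. No member of the second contains $W$, because the domain of $\tau_W^-$ misses $H_W$. It therefore suffices to show that
\[
\sigma\in\Delta(\partial_W^+\tau)\cap\Delta(\tau_W^-)\quad\Longrightarrow\quad\sigma\cup\{W\}\in\Delta(\tau),
\]
since each set that is counted twice then yields its own additional member of $\Delta(\tau)$.

The forms of $\sigma$ are independent on $\vec G$, whereas $\vec h_W$ vanishes on $\vec G$ but not on $\vec F$. So $\sigma\cup\{W\}$ satisfies (i).

For (ii), let $(x,v)$ be a witness for $\sigma$ in $\partial_W^+\tau$, and let $(x',v')$ be one in $\tau_W^-$. Then $x\in\Omega_W$, and there are $\alpha,\beta>0$ with
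\[
v\in v_j+\alpha w+\vec G,\qquad x'-x\in-\beta w+\vec G.
\]
Put $v''=v+(\alpha/\beta)(x'-x)$. Then $v''\in v_j+\vec G\subseteq u+\vec F$, and \eqref{eq:visible} gives $x+\eps v''\in\relint W$.

Let $W'\in\sigma$. The point $x+\eps v''$ is the midpoint of $x+2\eps v$ and $x+2\eps(\alpha/\beta)(x'-x)$. The first lies in $\relint W'$. The second lies on the segment $[x,x']$, which is contained in $W'$. By convexity, the midpoint lies in $\relint W'$. Hence $(x,v'')$ is a witness for $\sigma\cup\{W\}$ in $\tau$.
\end{proof}

\subsection{Sampling and Spanning the Linear Regions}

To rebuild a function from its jumps, we add them up along segments from a base point. Let $o\in\Omega$ be generic, and let $Q\subseteq\Omega\cap G$ be an open polyhedron in $G$. Its \emph{shadow} is
\[
\Sh_o(Q)=\{x\in\Omega:\text{the open segment from $o$ to $x$ meets }Q\}.
\]
This is an open polyhedron in $F$. To see this, let the form $\gamma$ define $G$ in $F$, scaled so that $\gamma(o)=-1$. The open segment meets $G$ exactly when $\gamma(x)>0$, and it does so at $\pi_G(x)=(x+\gamma(x)o)/(1+\gamma(x))$. An inequality $\ell>0$ of $Q$ holds at this point if and only if
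\begin{equation}\label{eq:shadow}
\ell(x)+\ell(o)\gamma(x)>0.
\end{equation}

\begin{algorithm}[H]
\caption{$\textsc{Explore}(\tau)$}\label{alg:explore}
\begin{algorithmic}[1]
\Require A slice $\tau=(F,u,\Omega)$.
\State Set $\cZ=\varnothing$ and $\cP=\varnothing$. \Comment{Chambers, and open polyhedra in $F$}
\While{some visible wall has a half $\tau'$ with $\delta(\tau')\le\delta(\tau)/2$}
  \State Add the two outputs of $\textsc{Explore}(\tau')$ to $\cZ$ and $\cP$.
  \State Replace $\tau$, and with it $\Omega$, by the opposite half.
\EndWhile
\State Choose a generic $o\in\Omega$. Add the chamber of $o+\eps u$ to $\cZ$, and add $\Omega$ to $\cP$.
\For{each visible wall $W$ and each of its two traces $\tau'$}
  \State Compute $(\cZ',\cP')=\textsc{Explore}(\tau')$, and add $\cZ'$ to $\cZ$.
  \For{each $Q\in\cP'$ and each set $\rho$ of at most $k-1$ visible walls in $H_W$}
    \State Add $\Sh_o\big(Q\cap\bigcap_{W'\in\rho}\Omega_{W'}\big)$ to $\cP$.
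  \EndFor
\EndFor
\State \Return $(\cZ,\cP)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:explore}
Let $d=\lfloor\log\delta(\tau)\rfloor$. Algorithm~\ref{alg:explore} terminates after at most $(3N+1)^d$ calls in total, and
\[
|\cZ|\le(3N+1)^d,\qquad|\cP|\le\big(3(N+1)^k\big)^d.
\]
Moreover, the following hold for every $g\in\cV$.
\begin{enumerate}[(a)]
\item If $g$ vanishes on all chambers in $\cZ$, then $g_\tau=0$ a.e.\ on $\Omega$.
\item The function $g_\tau$, extended by zero outside $\Omega$, is a.e.\ a linear combination of the $\one_P$, $P\in\cP$.
\end{enumerate}
\end{proposition}

\begin{proof}
The value of $\delta$ never increases during the while loop. After a wall has been used there, its hyperplane misses the current domain, so the loop runs at most $N$ times. When it ends, both halves of every visible wall have $\delta>\delta(\tau)/2$. By Lemma~\ref{lem:key}, every trace then has $\delta<\delta(\tau)/2$.

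Thus a call makes at most $3N$ recursive calls, each with a smaller value of $d$. Since $\delta\ge1$ always, it makes none when $d=0$. This bounds the number of calls, and each call contributes one chamber. If $S_d$ bounds $|\cP|$ for all slices with parameter at most $d$, we may take $S_0=1$ and
\[
S_d=1+NS_{d-1}+2N(N+1)^{k-1}S_{d-1}\le3(N+1)^kS_{d-1}.
\]

We prove (a) and (b) by induction on $d$. The halves removed in the loop and the final domain partition the original domain a.e. The induction hypothesis applies to the removed halves, so it remains to treat the final slice, which we again denote by $\tau=(F,u,\Omega)$.

For almost every $x\in\Omega$, the segment $[o,x]\subseteq\Omega$ avoids all flats of codimension two in $F$. Adding the jumps along it gives
\begin{equation}\label{eq:radial}
g_\tau(x)=g_\tau(o)+\sum_{G\text{ separating $o$ from $x$}}J_G(\pi_G(x)),
\end{equation}
where $J_G$ is the jump across $G$ in the direction away from $o$. The preimage under $\pi_G$ of a proper affine subspace of $G$ lies in a proper affine subspace of $F$. So we may replace $J_G$ in \eqref{eq:radial} by any function equal to it a.e.

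Under the hypothesis of (a), we have $g_\tau(o)=0$, and $g_{\tau'}=0$ a.e.\ for every trace $\tau'$ by induction. By Lemma~\ref{lem:jump}, every $J_G$ vanishes a.e., which proves (a).

For (b), Lemma~\ref{lem:jump} and the induction hypothesis express $J_G$ as a linear combination of indicators of the sets $Q\cap\bigcap_{W'\in\rho}\Omega_{W'}$ that occur in the algorithm. In \eqref{eq:radial}, each such indicator contributes the indicator of its shadow. The constant term is a multiple of $\one_\Omega$.
\end{proof}

\paragraph{Polyhedral Computations.}
We check that the steps of $\textsc{Explore}(\tau_0)$ can be carried out efficiently on rational input. We use that rational systems of strict and weak linear inequalities can be solved in polynomial time \citep{schrijver}.

Every flat and every domain is defined by hyperplanes of $\cH$. Hence $w$, $o$ and the forms in $\Lambda(G)$ can be taken to have $\poly(L)$ bits. Here, a point of an open polyhedron that avoids given hyperplanes is found by perturbing any of its points along a moment curve. If $u$ has common denominator $D$, then the $s_j$ and all excluded values of the $t_j$ lie in $(DE)^{-1}\mathbb Z$, for an integer $E$ with $\poly(L)$ bits. We can take $t_0=s_1-1/(2DE)$ and $t_j=s_j+1/(2DE)$ for $j\ge1$. So passing to a trace adds only $\poly(L)$ bits to the entries of $u$.

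Similarly, intersecting with the sets $\Omega_{W'}$ and taking a shadow adds $O(|\cH|)$ distinct inequalities to a polyhedron. By \eqref{eq:shadow}, it adds $\poly(L)$ bits to each existing inequality, written with integer coefficients. A branch of the recursion passes to a trace at most $n$ times. Therefore all slices and all members of $\cP$ have descriptions with $\poly(L)$ bits.

Finally, condition (ii) for crossing holds if and only if there are $x\in\Omega\cap\bigcap_{W\in\sigma}W$, $t>0$ and $a\in\vec F$ such that $x+tu+a\in\relint W$ for all $W\in\sigma$. This is a linear system in $(x,t,a)$. Since $\Delta(\tau)$ is closed under taking subsets, we can list it by adding one wall at a time. This computes $\delta(\tau)$ in time $\delta(\tau_0)\poly(L)$.

\begin{theorem}[Regions versus affine pieces]\label{thm:count}
Every vector of rational signomials with real coefficients and exponents satisfies
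\[
R\le A^{\log(N+1)\log(3N+1)}=A^{O(\log^2M)}.
\]
On rational input, all affine pieces, and a set of points meeting the interior of every linear region, can be computed in time $(2A)^{O(\log^2L)}$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:explore} on $\tau_0$. By Lemma~\ref{lem:few},
\begin{equation}\label{eq:depth}
d\le\log A\cdot\log(N+1).
\end{equation}
Proposition~\ref{prop:explore}(a), applied to the indicator function of a region, shows that every region contains a chamber of $\cZ$. Hence $R\le(3N+1)^d$, which is at most the stated bound.

For the algorithm, omit all steps that involve $\cP$. The remaining steps do not use $k$, so they require no knowledge of $A$. They take time $(3N+1)^d\,\delta(\tau_0)\poly(L)$. Choose a point in each chamber of $\cZ$ and read off the affine map of $\vf$ there.
\end{proof}

\subsection{Linear Relations Among Polyhedra}

We still have to decide which chambers of $\cZ$ lie in the same region. For this we identify $\cV$ inside the span of $\cP$, using the following subroutine.

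\begin{lemma}\label{lem:relations}
Let $P_1,\dots,P_S$ be open polyhedra in a rational affine subspace $F$, each given by at most $b$ rational inequalities, where $b\ge2$. A homogeneous linear system with solution set
\[
\Big\{c\in\RR^S:\ \sum_ic_i\one_{P_i}=0\text{ a.e.\ on }F\Big\}
\]
can be computed in time $S^{O(\log b)}$ times a polynomial in the input length. Its coefficients lie in $\{0,\pm1\}$.
\end{lemma}

\begin{proof}
We describe a recursive procedure. It receives a nonempty open polyhedron $\Omega$ in an affine subspace, and a list of $S$ open polyhedra, each labeled by an unknown with a sign. It produces equations which hold exactly when the labeled sum of indicator functions vanishes a.e.\ on $\Omega$. Initially $\Omega=F$. An empty list requires no call.

To \emph{clean} the list, delete the polyhedra that miss $\Omega$. From each remaining description, delete repeated half-spaces and all inequalities that hold throughout $\Omega$. After cleaning, both open sides of each remaining boundary hyperplane meet $\Omega$. The procedure cleans the list and continues as follows, where $S$ always denotes the length of the list on entry.
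\begin{enumerate}
\item While some open half-space $D$ occurs in more than $S/4$ descriptions, recurse on the intersection of $\Omega$ with the opposite open half-space. Omit from that call the polyhedra whose descriptions contain $D$, since they miss its domain. Then replace $\Omega$ by $\Omega\cap D$ and clean again.
\item Choose a point of $\Omega$ off all remaining boundary hyperplanes. Output the equation saying that the sum vanishes there.
\item For each remaining boundary hyperplane $G$, recurse on $\Omega\cap G$ with the list given by (J1) for the jump across $G$.
\end{enumerate}
Step 1 partitions the domain a.e. By (J2), Steps 2 and 3 express vanishing on the final domain. So the procedure is correct.

Each round of Step 1 erases more than $S/4$ of the at most $bS$ inequalities. There are thus at most $4b$ rounds, and each recurses on fewer than $3S/4$ polyhedra. In Step 3, the list lengths $S_G$ satisfy $S_G\le S/2$ and $\sum_GS_G\le bS$.

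Put $\alpha=\lceil\log_{4/3}(12b)\rceil$. We claim that there are at most $S^\alpha$ calls in total. For $S=1$ there is no recursive call. For $S\ge2$, induction gives the bound
\[
1+4b(3S/4)^\alpha+bS(S/2)^{\alpha-1}\le1+6b(3/4)^\alpha S^\alpha\le1+S^\alpha/2\le S^\alpha.
\]
All domains and subspaces are defined by forms from the input, so each call takes polynomial time.
\end{proof}

\subsection{Exact Computation of Linear Regions}

For $c\in\RR^{\cP}$, write $g_c=\sum_{P\in\cP}c_P\one_P$. By (J1), the jump of $g_c$ across a hyperplane $H$ is
\[
J_H(c)=\sum_P\pm c_P\one_{P_H},
\]
where $P$ runs over the members of $\cP$ that have an inequality with boundary $H$. Let $\mathcal Q_H$ be the family of all sets
\[
P_H\cap\relint W_1\cap\dots\cap\relint W_e,\qquad1\le e\le k,
\]
where $P$ is as above and $W_1,\dots,W_e$ are walls contained in $H$. If $H$ contains no wall, this family is empty.

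\begin{algorithm}[H]
\caption{Output-sensitive linear regions of rational signomials}\label{alg:main}
\begin{algorithmic}[1]
\Require Vectors of signomials $\vp,\vq$ with rational data.
\State Compute $A$ by Theorem~\ref{thm:count}, and set $k=\lfloor2\log A\rfloor$.
\State Compute $(\cZ,\cP)=\textsc{Explore}(\tau_0)$. Delete empty polyhedra, constant inequalities and repeated half-spaces.
\For{each boundary hyperplane $H$ of an inequality in $\cP$}
  \State Introduce unknowns $a_{H,Q}$ for $Q\in\mathcal Q_H$. Use Lemma~\ref{lem:relations} to obtain linear equations for
  \begin{equation}\label{eq:system}
  J_H(c)=\sum_{Q\in\mathcal Q_H}a_{H,Q}\one_Q\quad\text{a.e.\ on }H.
  \end{equation}
\EndFor
\State Compute a basis of solutions $(c,a)$ of the combined system. Let $g_1,\dots,g_s$ be the resulting functions $g_c$.
\State In each chamber of $\cZ$, choose a rational point $z$ off all boundary hyperplanes of $\cP$.
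\State Group these points according to the vector $(g_1(z),\dots,g_s(z))$.
\For{each group}
  \State Find a linear combination of $g_1,\dots,g_s$ that is $1$ on this group and $0$ on the others.
  \State Output this combination, one point of the group, and the affine map of $\vf$ near that point.
\EndFor
\end{algorithmic}
\end{algorithm}

We are ready to prove our main result.

\begin{theorem}[Correctness and running time of Algorithm~\ref{alg:main}]\label{thm:main}
Let $\vf=\vp\oslash\vq:\RR^n\to\RR^m$ be a vector of rational signomials of bit length $L$, with $A$ affine pieces and $R$ linear regions. Algorithm~\ref{alg:main} outputs every linear region exactly once, as a signed decomposition together with an interior point and the affine map of the region. It is deterministic and runs in time
\[
\exp\big(O(\log^2(2A)\,\log^3L)\big).
\]
In particular, the running time is quasi-polynomial in $L+R$.
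\end{theorem}

\begin{proof}
We first show that $g_c\in\cV$ if and only if there is $a$ such that $(c,a)$ satisfies all the conditions \eqref{eq:system}.

Suppose that they hold. Every member of $\mathcal Q_H$ lies in a wall, so all jumps of $g_c$ vanish a.e.\ outside the walls. By (J2) and Lemma~\ref{lem:walls}(c), $g_c$ is constant a.e.\ on each linear region. Hence $g_c\in\cV$.

Conversely, let $g_c\in\cV$ and fix $H$. If $H\notin\cH$, then $J_H(c)=0$ a.e., as required. If $H\in\cH$, let $T,T'$ be the affine pieces on the two sides of a generic point $y\in H$. By Lemma~\ref{lem:walls}, the function $b_i(y)=\one[T_i\ne T_i']$ is the sum of the $\one_{\relint W}(y)$ over the walls $W\subseteq H$ of $f_i$. Moreover, the jump vanishes at $y$ if $T=T'$. Lemma~\ref{lem:ie} therefore gives
\[
J_H(c)=J_H(c)\sum_I\lambda_I\prod_{i\in I}b_i\quad\text{a.e.}
\]
Expanding the right-hand side gives a linear combination of the $\one_Q$ with $Q\in\mathcal Q_H$. This proves the equivalence.

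By Proposition~\ref{prop:explore}(b), every element of $\cV$ has the form $g_c$. Hence $g_1,\dots,g_s$ span $\cV$. Each $g_c$ is constant near each chosen point $z$, so $g_i(z)$ is the value of $g_i$ on the region containing $z$. It follows that two chosen points are grouped together exactly when they lie in the same region. Every region contains a chosen point by Proposition~\ref{prop:explore}(a). Thus the groups correspond bijectively to the regions. The indicator function of a region is the unique element of $\cV$ that is $1$ on its group and $0$ on the others. All the linear systems are rational, so the algorithm finds it with rational coefficients.

It remains to bound the running time. By Proposition~\ref{prop:explore} and \eqref{eq:depth}, there is a number
\[
S=\exp\big(O(\log^2A\,\log^2L)\big)
\]
that bounds the time of Steps 1 and 2, the number of hyperplanes $H$, and the number $|\cP|(N+1)^k$. The last of these bounds the number of polyhedra in each instance of \eqref{eq:system}. Each such polyhedron has $\poly(L)$ inequalities of $\poly(L)$ bits. By Lemma~\ref{lem:relations}, all the equations are produced in time $S^{O(\log L)}$. The remaining steps are choices of points, evaluations and Gaussian elimination, which take time polynomial in this quantity.
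\end{proof}

\begin{remark}
Given the output, we find the region containing any full-dimensional cell of the overlay by evaluating the signed decompositions at one point of the cell in general position. So the description of \citet{lezeau} can be recovered cell by cell, with no adjacency tests.
\end{remark}

We finish this section with the consequence for neural networks. A hidden layer consists of an affine map followed by an explicitly given vector of rational signomials. Substituting an affine map does not increase the number of monomials, so the layer is itself a vector of rational signomials $\vf$ of polynomial bit length.

\begin{corollary}\label{cor:network}
Fix any hidden layer $\vf$. For every output matrix $\Theta$ outside a finite union of proper linear subspaces, the network $\Theta\vf+\theta$ has the same linear regions as $\vf$ and the same number of affine pieces. For such networks with rational data, the regions can be computed in time quasi-polynomial in the bit length of the network and its number of linear regions.
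\end{corollary}

\begin{proof}
For distinct affine pieces $T,T'$ of $\vf$, the condition $\Theta(T-T')=0$ defines a proper linear subspace of matrices. Outside these subspaces, two chambers carry the same affine map of the network exactly when they carry the same affine map of $\vf$. Hence the network and $\vf$ are affine on the same open sets. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:examples}

Theorem~\ref{thm:main} returns signed decompositions, and it takes a single vector of rational signomials as input. The examples in this section explain both features.

\subsection{Unions of Polyhedra}

Our first example is a piecewise linear version of the sink function of \citet{sink}. Let $m\ge4$. Take variables $z$ and $x_{ij}$ for $1\le i<j\le m$, and write $x_{ji}=-x_{ij}$. Put
\[
q_i=\max\Big(-z,\ \max_{j\ne i}(-x_{ij})\Big),\qquad
f_i=(0\oplus q_i)\oslash q_i=\max\Big(0,\ \min\big(z,\min_{j\ne i}x_{ij}\big)\Big).
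\]

\begin{proposition}\label{prop:unions}
The map $\vf=(f_1,\dots,f_m)$ has bit length $O(m^4)$ and exactly $m^2+1$ linear regions. One of these is not a union of fewer than $2^{m/2-1}$ convex sets.
\end{proposition}

\begin{proof}
The open cones $C_i=\{f_i>0\}$ are pairwise disjoint, because $x_{ij}$ and $x_{ji}$ cannot both be positive. Each splits into $m$ convex parts according to which term attains the minimum. These $m^2$ parts carry distinct nonzero affine maps. On the complement $O$ of the union of the closed cones, we have $\vf=0$. The set $O$ contains $\{z<0\}$ and is preserved by decreasing $z$, so it is connected. Hence $\overline O$ is the only other region.

Suppose that $\overline O$ is a union of $r$ convex sets. Intersect them with the cube $\{z=1,\ |x_{ij}|\le1\}$, and let $\mu$ denote normalized volume on this cube or on its coordinate projections. The intersections cover a set of measure at least $1-m2^{1-m}\ge1/2$.

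Let $K$ be one of the intersections, and let $K_i$ be its projection to the coordinates $(x_{ij})_{j\ne i}$. The set $K_i$ is convex and misses the open positive orthant. It therefore lies in a half-space whose boundary contains the origin, and $\mu(K_i)\le1/2$. The uniform cover inequality of \citet{bollobas} states that if each coordinate occurs in exactly two of a family of coordinate projections, then the squared volume of a body is at most the product of the volumes of these projections. Thus $\mu(K)^2\le2^{-m}$, and $r2^{-m/2}\ge1/2$.
\end{proof}

On this family, Algorithm~\ref{alg:main} takes time $\exp(O(\log^5m))$. Any algorithm that writes regions as unions of polyhedra needs time $2^{\Omega(m)}$, whichever expression for $\vf$ it starts from.

\subsection{Compositions}

\citet{lezeau} also treat compositions given layer by layer. Our two theorems do not extend to that input format, even for two layers (in the case of Theorem~\ref{thm:main}, under a standard complexity assumption).

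\begin{example}
The function $\min_i|x_i|$ is a composition of two vectors of rational signomials with $O(n)$ monomials in total. It has the $2n$ affine pieces $\pm x_i$. Each occurs on $2^{n-1}$ regions, one for each choice of signs of the other coordinates. So the bound of Theorem~\ref{thm:count} fails if $M$ counts the monomials of the layers.
\end{example}

\begin{example}
The following is a variant of the satisfiability reductions of \citet{wang} and \citet{stargalla}. Given a CNF formula, regard its literals as the linear forms $\pm x_i$, and put
\[
\phi(x)=\max\Big(0,\ \min_{\text{clauses }C}\ \max_{\ell\in C}\ell(x)\Big).
\]
This is a vector of signomials followed by one rational signomial, both of polynomial size. If the formula is unsatisfiable, then $\phi=0$ and there is one region. Otherwise $\phi$ is nonnegative, vanishes at the origin and is positive somewhere, so it is not affine. Given an algorithm for compositions that is quasi-polynomial in $L+R$, we could run it for the time allowed when $R=1$, and so decide satisfiability in quasi-polynomial time.
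\end{example}

\section{Discussion}\label{sec:discussion}

We have shown that the linear regions of a vector of rational signomials can be found in time quasi-polynomial in the input length and the number of affine pieces, however many cells the overlay has. The geometric reason is that few affine pieces force few crossings of walls, and by Lemma~\ref{lem:key} few crossings force few connected components.

\paragraph{Limitations.}
Our results are theoretical, and we have not implemented the algorithm. The running time is quasi-polynomial rather than polynomial, and we do not claim that its exponent is optimal. When the number of regions is comparable to the number of cells, listing the cells gives the better bound; running the two methods side by side achieves the minimum of the two.

\paragraph{Future Directions.}
The square on $\log(2A)$ in Theorem~\ref{thm:main} comes from using inclusion--exclusion at every level of the recursion. Avoiding this might bring the cost of computing the regions closer to that of sampling them in Theorem~\ref{thm:count}. It would also be interesting to determine the best exponent in Theorem~\ref{thm:count}, and to decide whether Corollary~\ref{cor:network} has an output-sensitive counterpart for all output matrices.

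\begin{thebibliography}{99}

\bibitem[Bollob\'as and Thomason(1995)]{bollobas}
B.~Bollob\'as and A.~Thomason. Projections of bodies and hereditary properties of hypergraphs. \emph{Bulletin of the London Mathematical Society}, 27:417--424, 1995.

\bibitem[Charisopoulos and Maragos(2018)]{charisopoulos}
V.~Charisopoulos and P.~Maragos. A tropical approach to neural networks with piecewise linear activations. arXiv:1805.08749, 2018.

\bibitem[Chattopadhyay et~al.(2020)]{sink}
A.~Chattopadhyay, N.~S. Mande, and S.~Sherif. The log-approximate-rank conjecture is false. \emph{Journal of the ACM}, 67(4), 2020.

\bibitem[Fredman and Khachiyan(1996)]{fredman}
M.~L. Fredman and L.~Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. \emph{Journal of Algorithms}, 21:618--628, 1996.

\bibitem[Fukuda(2004)]{fukuda}
K.~Fukuda. From the zonotope construction to the Minkowski addition of convex polytopes. \emph{Journal of Symbolic Computation}, 38:1261--1272, 2004.

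\bibitem[Gaines and Bi(2026)]{gaines}
B.~B. Gaines and J.~Bi. Characterizing the discrete geometry of ReLU networks. arXiv:2606.07728, 2026.

\bibitem[Goaoc et~al.(2015)]{goaoc}
X.~Goaoc, J.~Matou\v{s}ek, P.~Pat\'ak, Z.~Safernov\'a, and M.~Tancer. Simplifying inclusion--exclusion formulas. \emph{Combinatorics, Probability and Computing}, 24:438--456, 2015.

\bibitem[Jensen and Yu(2013)]{jensen}
A.~Jensen and J.~Yu. Computing tropical resultants. \emph{Journal of Algebra}, 387:287--319, 2013.

\bibitem[Lawrence(1991)]{lawrence}
J.~Lawrence. Polytope volume computation. \emph{Mathematics of Computation}, 57:259--271, 1991.

\bibitem[Lezeau et~al.(2024)]{lezeau}
P.~Lezeau, T.~Walker, Y.~Cao, S.~Bhatia, and A.~Monod. A computational tropical geometry framework for neural networks. arXiv:2405.20174, 2024.

\bibitem[Moran and Rashtchian(2015)]{moran}
S.~Moran and C.~Rashtchian. Shattered sets and the Hilbert function. arXiv:1511.08245, 2015.

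\bibitem[Piwek et~al.(2023)]{piwek}
P.~Piwek, A.~Klukowski, and T.~Hu. Exact count of boundary pieces of ReLU classifiers: Towards the proper complexity measure for classification. arXiv:2306.08805, 2023.

\bibitem[Schrijver(1986)]{schrijver}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Serra et~al.(2018)]{serra}
T.~Serra, C.~Tjandraatmadja, and S.~Ramalingam. Bounding and counting linear regions of deep neural networks. In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Stargalla et~al.(2025)]{stargalla}
M.~Stargalla, C.~Hertrich, and D.~Reichman. The computational complexity of counting linear regions in ReLU neural networks. In \emph{Advances in Neural Information Processing Systems}, 2025. Extended version: arXiv:2505.16716.

\bibitem[Wang(2022)]{wang}
Y.~Wang. Estimation and comparison of linear regions for ReLU networks. In \emph{International Joint Conference on Artificial Intelligence}, 2022.

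\bibitem[Zanotti(2025)]{zanotti}
L.~Zanotti. Bounds on the number of pieces in continuous piecewise affine functions. arXiv:2503.09525, 2025.

\bibitem[Zaslavsky(1975)]{zaslavsky}
T.~Zaslavsky. Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. \emph{Memoirs of the American Mathematical Society}, 154, 1975.

\bibitem[Zhang et~al.(2018)]{zhang}
L.~Zhang, G.~Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In \emph{International Conference on Machine Learning}, 2018.

\end{thebibliography}

\end{document}
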